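# UNSUPERVISED DISCRETIZATION OF PROBABILISTIC NEURAL NETWORKS WITH INFORMATION LOSS INDEPENDENT OF THE NUMBER OF NEURONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The neurons of a probabilistic neural network compute a posteriori probabilities of $M$ mixture components, which are estimated without supervision and shared by $K$ classes. We ask how many output values each neuron needs if the layer is discretized once and must then serve every $K$-class problem based on the same mixture. Existing guarantees require a number of values proportional to $\ln M$. We prove that the dependence on $M$ can be removed. With $J$ values per neuron, the minimax loss of decision information is $\min\{\ln K/J,\ (\ln K/J)^2\}$ up to absolute constants, for all $J\ge1$ and $K\ge2$. The bound is attained by step functions whose thresholds are drawn at random and then kept fixed, and non-monotone functions cannot improve its order. If all neurons use the same step function, the factor $\ln M$ is unavoidable even for two classes.

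## 1 Introduction

In the probabilistic approach to neural networks, a layer corresponds to a finite mixture and each neuron evaluates the a posteriori probability of one component. With exact outputs, such a layer loses no information about the components, or about any classes which share them (cf. [6], [13]).

Grim [6] proved that the outputs can be discretized on a logarithmic scale. For $M$ equally weighted components, about $\epsilon^{-1}\ln(1+M/\delta)$ values per neuron keep the loss below $\delta+2\epsilon$. Binary approximation was studied by Grim and Pudil [7], who argued that the outputs tend to be nearly binary in high dimensions.

The strongest general guarantee known to us follows from the work of Adler, Tang and Polyanskiy [1, Theorem 4]. For $M>4$ and $J\ge 8\ln(2\sqrt{M\ln M}+1)$, they quantize each coordinate of an arbitrary probability vector to $J$ values with Kullback–Leibler error at most

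$$\Big(1+18\,\frac{\ln\ln M}{\ln M}\Big)\frac{\ln^2M}{J^2}. \tag{1}$$

Both [1] and [6] protect the *descriptive* information, which concerns the components. A classifier needs only the *decision* information, which concerns the classes, and the number of classes is usually much smaller than $M$. Bounds free of $M$ are available if the class posterior is quantized as a whole (cf. [4], [9]). Such a quantizer needs the labels and the outputs of all neurons. In the hybrid scheme of [6], however, the layer is designed before the labels are used, and each neuron is discretized separately.

We therefore ask whether one fixed discrete layer can serve all $K$-class problems with a number of values independent of $M$. This question does not seem to have been considered. For a single problem, it is natural to let independent rounding errors cancel, as in stochastic rounding [2] or in arrays of noisy threshold units [11]. That argument fails when the classes are chosen after the thresholds, since one class may collect precisely the neurons which round downwards.

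It will be shown that the answer is nevertheless positive, because the output weights can be readjusted. Up to a constant factor, $\ln M$ in (1) can be replaced by $\ln K$, and the resulting order is optimal.

We first formulate the problem and prepare two lemmas (Sec. 2–4). The discrete transform is constructed in Sec. 5 and its optimality is proved in Sec. 6. In Sec. 7 we show that neither a common step function, as in [1], nor step functions computed from the weights, as in [6], can have the same property.

## 2 Classification problems sharing a mixture

Let

$$P(\cdot)=\sum_{m\in\mathcal M}F(\cdot|m)w(m),\qquad \mathcal M=\{1,\dots,M\},$$

be a mixture of arbitrary distributions on a measurable space $\mathcal X$. We write $p_m=w(m|\boldsymbol x)$ for the a posteriori probabilities of the components and $E$ for expectation with respect to $P$.

A *labeling* by a set $\Omega$ of $K$ classes is any stochastic matrix $q(\omega|m)$; empty classes are allowed. To choose a labeling is to choose class probabilities $q(\omega)$ and conditional weights $w(m|\omega)$ compatible with the weights $w(m)$. The class posteriors are

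$$q_\omega=q(\omega|\boldsymbol x)=\sum_{m\in\mathcal M}q(\omega|m)\,p_m .$$

A *$J$-valued layer* $\psi$ is a transform $\mathcal X\to\mathcal Y$ with coordinates

$$y_m=\psi_m(p_m),\qquad \psi_m:[0,1]\to\{0,\dots,J-1\},$$

where the $\psi_m$ are arbitrary Borel functions. The layer is *monotone* if all of them are nondecreasing. We evaluate a layer by its least favourable labeling:

$$L_K(\psi)=\sup_{q}\,[\,I(\mathcal X,\Omega)-I(\mathcal Y,\Omega)\,].$$

The quantity to be determined is

$$\Lambda(J,K)=\sup_{\text{mixtures}}\ \inf_\psi\ L_K(\psi), \tag{2}$$

where the supremum includes mixtures with any finite number of components. We denote $\gamma(t)=\min\{t,t^2\}$, and we use $c,C$ for positive absolute constants which may change from line to line.

Let us note that every finitely supported random probability vector $(p_1,\dots,p_M)$ with $Ep_m>0$ is the posterior vector of a mixture. It suffices to put $w(m)=Ep_m$ and $dF(\cdot|m)=p_m\,dP/w(m)$. Our examples will be specified in this way.

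## 3 Decomposition of the information loss

For a bounded random variable $a\ge0$ and a finite-valued statistic $\boldsymbol y$, let $\mu$ and $\sigma^2$ be the conditional mean and variance of $a$ given $\boldsymbol y$. We put

$$\operatorname{Ent}(a|\boldsymbol y)=E\{a\ln(a/\mu)\}\ge0 .$$

Here and below, values of $\boldsymbol y$ with $\mu=0$ contribute zero. By the definition of conditional entropy,

$$I(\mathcal X,\Omega)-I(\mathcal Y,\Omega)=\sum_{\omega\in\Omega}\operatorname{Ent}(q_\omega|\boldsymbol y). \tag{3}$$

By the log-sum inequality, $\operatorname{Ent}(a|\boldsymbol y)$ is subadditive in $a$ and does not increase when $\boldsymbol y$ is refined. It is also positively homogeneous in $a$. In particular, (3) never exceeds the descriptive loss $\sum_m\operatorname{Ent}(p_m|\boldsymbol y)$, so the bounds of [1] and [6] apply to $L_K$.

**Lemma 3.1**

(i) We have $\operatorname{Ent}(a|\boldsymbol y)\le E\{\sigma\min(1,\sigma/\mu)\}$.

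(ii) If $u\le a\le e^\lambda u$, where $u\ge0$ is a function of $\boldsymbol y$, then $\operatorname{Ent}(a|\boldsymbol y)\le\min\{\lambda,\lambda^2/8\}\,Ea$.

(iii) If $a\le B$, then $\operatorname{Ent}(a|\boldsymbol y)\ge E\sigma^2/(2B)$.

**Proof.** Fix a value of $\boldsymbol y$ with $\mu>0$. Let $\tilde E$ be the conditional expectation reweighted by $a/\mu$, and let $Z=\ln(a/\mu)$. The conditional contribution to $\operatorname{Ent}(a|\boldsymbol y)$ is $\mu\tilde EZ$.

Jensen's inequality gives $\tilde EZ\le\ln(1+\sigma^2/\mu^2)$. Assertion (i) follows because $\ln(1+t^2)\le\gamma(t)$.

In (ii), we have $Z\le\lambda$, the range of $Z$ has length at most $\lambda$, and $\tilde Ee^{-Z}=1$. Hoeffding's lemma [8] gives $0=\ln\tilde Ee^{-Z}\le-\tilde EZ+\lambda^2/8$, which proves (ii).

Assertion (iii) follows from Taylor's formula, since $(t\ln t)''\ge1/B$ on $(0,B]$. ∎

## 4 Uniform approximation by random neurons

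Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to the separable Hilbert space of square-integrable functions of $(p_1,\dots,p_M)$. Let $U_1,\dots,U_M$ be independent and uniform on $(0,1)$, with expectation $E_U$. These variables are drawn once, when the layer is built. All information quantities are computed with $U$ fixed.

We shall use the contraction principle (cf. [10, Lemma 26.9]). If $\varepsilon_m$ are independent symmetric signs, $T\subset R^M$ is bounded and $t_+=\max(t,0)$, then

$$E_\varepsilon\sup_{t\in T}\sum_m\varepsilon_m(t_m)_+\le E_\varepsilon\sup_{t\in T}\sum_m\varepsilon_mt_m . \tag{4}$$

The next lemma is a quantitative law of large numbers for sums of random segments (cf. [3]). Its method of proof comes from the approximation of zonoids (cf. [5] and especially [12]).

**Lemma 4.1**

Let $V_m$ be a bounded Borel function of $(p_m,U_m)$, let $v_m=E_UV_m$, and put

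$$D=\max_{b\in[0,1]^M}\ \min_{\tilde b\in[0,1]^M}\Big\|\sum_mb_mv_m-\sum_m\tilde b_mV_m\Big\| . \tag{5}$$

Then

$$E_UD\le2\Big(\sum_mE_U\|V_m\|^2\Big)^{1/2}.$$

**Proof.** The distance of a point $z$ from a compact convex set $\mathcal Z$ equals

$$\sup_{\|f\|\le1}\big[\langle z,f\rangle-\max_{z'\in\mathcal Z}\langle z',f\rangle\big].$$

We apply this to the set of all sums $\sum_m\tilde b_mV_m$ and maximize over $b$. This gives

$$D=\sup_{\|f\|\le1}\sum_m\big[\langle v_m,f\rangle_+-\langle V_m,f\rangle_+\big].$$

Let $V'_m$ be defined by an independent copy $U'$ of $U$. By convexity, $\langle v_m,f\rangle_+\le E_{U'}\langle V_m',f\rangle_+$. Exchanging $V_m$ with $V'_m$ for any set of indices preserves their joint distribution. Hence

$$E_UD\le E_{U,U',\varepsilon}\sup_{\|f\|\le1}\sum_m\varepsilon_m\big[\langle V'_m,f\rangle_+-\langle V_m,f\rangle_+\big]\le2E_{U,\varepsilon}\sup_{\|f\|\le1}\sum_m\varepsilon_m\langle V_m,f\rangle_+ .$$

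By (4), the last expression is at most $2E_{U,\varepsilon}\|\sum_m\varepsilon_mV_m\|$. The Cauchy–Schwarz inequality and the orthogonality of the signs complete the proof. ∎

The change of weights from $b$ to $\tilde b$ is essential. In a wide layer most of the functions $V_m$ used below may vanish identically, and $b$ may be supported on exactly those neurons.

## 5 Discrete transforms with loss independent of the number of neurons

Fix an integer $n\ge1$ and a number $0<\beta<1$, and put $\lambda=n^{-1}\ln(1/\beta)$. We divide $(\beta,1]$ into $n$ *upper cells*

$$(\beta e^{(j-1)\lambda},\ \beta e^{j\lambda}],\qquad j=1,\dots,n,$$

and $[0,\beta]$ into $n$ *lower cells*

$$(t_{j-1},t_j],\qquad t_j=\beta(j/n)^6,\qquad d_j=t_j-t_{j-1},$$

with zero included in the first lower cell. As in [1], the grid follows a power law near zero and is logarithmic above.

Neuron $m$ cuts each lower cell once more, at its own threshold

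$$t_{j-1}+U_md_j,\qquad j=1,\dots,n. \tag{6}$$

Numbering the resulting right-closed intervals from left to right, we obtain a monotone $3n$-valued layer $\psi^U$.

**Theorem 5.1**

For every mixture and every $K\ge2$,

$$E_UL_K(\psi^U)\le\min\Big\{\lambda,\frac{\lambda^2}8\Big\}+\frac{2304\,K\sqrt\beta}{n^2}. \tag{7}$$

Consequently, for every $J\ge1$ there is a monotone $J$-valued layer with

$$L_K(\psi)\le C\,\gamma(\ln K/J). \tag{8}$$

**Proof.** For $i\ge0$, let the band $\mathcal B_i$ be the union of the lower cells with $2^{i-1}<j\le2^i$. Only indices with $2^i<2n$ give nonempty bands. For any labeling we write

$$q_\omega=a_\omega+\sum_ia_{\omega i},$$

$$a_\omega=\sum_mq(\omega|m)p_m\mathbf 1\{p_m>\beta\},\qquad a_{\omega i}=\sum_mq(\omega|m)p_m\mathbf 1\{p_m\in\mathcal B_i\}.$$

By (3) and subadditivity, these terms can be treated separately.

The output $y_m$ determines the cell containing $p_m$. If we replace each $p_m$ in $a_\omega$ by the left endpoint of its cell, we obtain a function $u$ of $\boldsymbol y$ with $u\le a_\omega\le e^\lambda u$. Since $\sum_\omega a_\omega\le1$, Lemma 3.1(ii) gives

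$$\sum_\omega\operatorname{Ent}(a_\omega|\boldsymbol y)\le\min\{\lambda,\lambda^2/8\}. \tag{9}$$

Now fix a band $\mathcal B_i$ and put $\delta_i=12\cdot2^{-i}$. If cell $j$ belongs to this band and $\xi$ lies in cell $j$, then

$$d_j\le\frac{6t_j}j\le\delta_it_j,\qquad \xi-t_{j-1}\le\frac{d_j}{t_j}\,\xi\le\delta_i\xi . \tag{10}$$

When $p_m$ lies in such a cell, we define

$$v_m=p_m-t_{j-1},\qquad V_m=d_j\mathbf 1\{v_m>U_md_j\}.$$

When $p_m\notin\mathcal B_i$, we put $v_m=V_m=0$. Then $E_UV_m=v_m$, and by (6) the variable $V_m$ is a function of $y_m$. On the band, (10) gives

$$E_UV_m^2=d_jv_m\le\delta_i^2\,\beta\,(2^i/n)^6\,p_m .$$

Let $D_i$ be the quantity (5) for these functions. It does not depend on the labeling. Since $\sum_mp_m=1$, Lemma 4.1 yields

$$E_UD_i\le2\delta_i\sqrt\beta\,(2^i/n)^3 . \tag{11}$$

Consider $a=a_{\omega i}$, with conditional mean $\mu$ and variance $\sigma^2$, and put $b_m=q(\omega|m)$. The variable $u=a-\sum_mb_mv_m$ is a weighted sum of left endpoints, so it is a function of $\boldsymbol y$. The same is true of $u+\sum_m\tilde b_mV_m$ for every $\tilde b$. As the conditional mean is the best mean-square predictor,

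$$E\sigma\le(E\sigma^2)^{1/2}\le D_i . \tag{12}$$

We also need a relative bound. By (10), we have $0\le a-u\le\delta_ia$. If $\delta_i\le1/2$, this implies $u\le a\le(1+2\delta_i)u$, and therefore $\sigma\le\delta_iu\le\delta_i\mu$. If $\delta_i>1/2$, then $1<2\delta_i$. In both cases $\min(1,\sigma/\mu)\le2\delta_i$. Lemma 3.1(i) and (12) now give

$$\operatorname{Ent}(a_{\omega i}|\boldsymbol y)\le2\delta_iD_i . \tag{13}$$

For fixed $U$, inequalities (9) and (13) hold for all labelings at once. Thus

$$L_K(\psi^U)\le\min\{\lambda,\lambda^2/8\}+2K\sum_i\delta_iD_i .$$

By (11), the expectation of the last term is at most $576K\sqrt\beta\,n^{-3}\sum_i2^i$. Since $\sum_i2^i<4n$, we obtain (7).

For $J\ge3$ we choose $n=\lfloor J/3\rfloor\ge J/5$ and $\beta=K^{-2}$. Then $\lambda\le10\ln K/J$ and $n^{-2}\le C\gamma(\ln K/J)$, so some realization of $U$ satisfies (8). For $J\le2$, (8) follows from $L_K\le\ln K$. ∎

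The thresholds can be drawn without knowing the mixture. For any given mixture, Markov's inequality shows that, with probability at least $1-\alpha$, all labelings satisfy (8) with $C/\alpha$ in place of $C$.

We record three consequences. The first concerns the complexity of the output space, which was the motive for discretization in [6]. The second dispenses with knowledge of $K$. The third concerns binary neurons with diffuse posteriors, the situation opposite to that considered in [7].

**Corollary 5.2**

(i) The layer in (8) can be chosen so that the mean number of nonzero outputs is at most $K^2J^6$, and $H(\mathcal Y)\le K^2J^6\ln(MJ)+1$.

(ii) For every mixture and every $J$, there is one monotone $J$-valued layer such that, for all $K\ge2$,

$$L_K(\psi)\le C\,\gamma\big(J^{-1}\ln K\,(1+\log_2\log_2K)^2\big).$$

(iii) If $\max_mp_m\le\tau$ almost surely, then the binary layer $y_m=\mathbf 1\{p_m>\tau U_m\}$ satisfies $E_UL_K\le2K\sqrt\tau$.

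**Proof.** (i) For $J\le2$ take the zero layer. Otherwise, let $A$ be the mean number of nonzero outputs of $\psi^U$. Since $y_m\neq0$ means $p_m>U_mt_1$, we have $E_UA\le1/t_1=K^2n^6$. By Markov's inequality, there is a realization for which neither $A$ nor $L_K$ exceeds three times its expectation. For this realization $A\le K^2J^6$.

Give an output vector with $k$ nonzero coordinates the weight $(MJ)^{-k}$. These weights sum to at most $(1+1/M)^M\le e$, so Gibbs' inequality gives $H(\mathcal Y)\le A\ln(MJ)+1$.

(ii) For $i\ge1$, apply (8) with $K_i=2^{2^i}$ and $J_i=\lceil J/(2i^2)\rceil$, and add the resulting layers coordinatewise. The sum is $J$-valued because $\sum_i(J_i-1)<J$. By monotonicity, it determines every summand. Given $K$, use the least $i$ with $K_i\ge K$. It satisfies $\ln K_i\le2\ln K$ and $i\le1+\log_2\log_2K$.

(iii) Apply Lemma 4.1 with $V_m=\tau y_m$ and $v_m=p_m$ to obtain $E_UD\le2\sqrt\tau$. As in (12), Lemma 3.1(i) gives $\operatorname{Ent}(q_\omega|\boldsymbol y)\le D$ for every class of every labeling. ∎

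## 6 Optimality of the bound

**Theorem 6.1**

For all $J\ge1$ and $K\ge2$, the minimax loss (2) satisfies

$$c\,\min\Big\{\frac{\ln K}J,\frac{\ln^2K}{J^2}\Big\}\le\Lambda(J,K)\le C\,\min\Big\{\frac{\ln K}J,\frac{\ln^2K}{J^2}\Big\}. \tag{14}$$

The upper bound is (8). The difficulty in the lower bound is that non-monotone neurons can exploit the relation $\sum_mp_m=1$. For $M=2$, for example, they can report different digits of $p_1$ and so distinguish $J^2$ intervals. We use two constructions, according to the relative size of $J$ and $K$.

Both rely on the following observation. Suppose that the argument of $\psi_m$ ranges over $N\ge2J$ values. Split each level set of $\psi_m$ into two-point blocks and at most one singleton. The block then determines the output, and

$$\text{the number of two-point blocks is at least }(N-J)/2\ge N/4. \tag{15}$$

The first construction is a discrete analogue of the least favourable density of [1].

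**Lemma 6.2**

For $n=K-1\ge2$,

$$\Lambda(J,K)\ge\frac14\ln\cosh\frac{\ln n}{8J}-\frac{\ln[n(J+1)]}{2\sqrt n}. \tag{16}$$

**Proof.** Put $N=2J$, $\lambda=\ln n/(4J)$ and $\kappa=1/(2nN)$. Let $Z_1,\dots,Z_n$ be independent variables which take the values $z_j=z_0e^{j\lambda}$, $0\le j<N$, with probabilities $\kappa/z_j$. The number $z_0$ is fixed by normalization.

We have $z_0\le EZ_m=1/(2n)$, and hence $Z_m\le B:=1/(2\sqrt n)$. The sum $S=\sum_mZ_m$ has mean $1/2$ and variance at most $B/2$.

Take $M=K$ and let each component form its own class. Let the posterior vector be $(Z_1,\dots,Z_n,1-S)$ if $S\le1$, and $(0,\dots,0,1)$ otherwise.

Given any layer, put $\boldsymbol y'=(\psi_m(Z_m))_{m\le n}$. Let $W=\psi_K(1-S)$ if $S\le1$, and $W=J$ otherwise. The statistic $g=(\boldsymbol y',W)$ determines both $\boldsymbol y$ and the event $\{S>1\}$. The loss is therefore at least

$$\sum_{m\le n}\operatorname{Ent}(Z_m|g)-\sum_{m\le n}\operatorname{Ent}(Z_m\mathbf 1\{S>1\}|g). \tag{17}$$

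By Lemma 3.1(ii), the subtracted sum is at most

$$N\lambda\,E\{S\,\mathbf 1\{S>1\}\}\le\tfrac12\ln n\;E(2S-1)^2\le B\ln n. \tag{18}$$

Next we remove $W$ from the first sum. Given $Z_1,\dots,Z_n$, let $\xi_m$ be independent Bernoulli variables with means $Z_m/B$. With $\mu_m=E\{Z_m|g\}$, we have

$$I(\xi_m,W|\boldsymbol y')=\operatorname{Ent}(\mu_m/B\,|\boldsymbol y')+\operatorname{Ent}(1-\mu_m/B\,|\boldsymbol y').$$

The second term is nonnegative, and the first equals $B^{-1}[\operatorname{Ent}(Z_m|\boldsymbol y')-\operatorname{Ent}(Z_m|g)]$. The $\xi_m$ are independent given $\boldsymbol y'$, so these mutual informations sum to at most $H(W)$. Consequently,

$$\sum_m\operatorname{Ent}(Z_m|g)\ge\sum_m\operatorname{Ent}(Z_m|\boldsymbol y')-B\ln(J+1). \tag{19}$$

By independence, $\operatorname{Ent}(Z_m|\boldsymbol y')=\operatorname{Ent}(Z_m|\psi_m(Z_m))$. We refine $\psi_m$ to the blocks of (15). A block $\{z,z'\}$ has conditional mean $2zz'/(z+z')$ and contributes

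$$\kappa\ln\frac{(z+z')^2}{4zz'}\ge2\kappa\ln\cosh\frac\lambda2 .$$

There are at least $nN/4$ such blocks in all, and $nN\kappa=1/2$. Together with (17)–(19), this proves (16). ∎

The second construction activates random pairs of neurons from a large population. The two members of a pair then cannot be assigned complementary digits in advance.

**Lemma 6.3**

Let $s=\max\{1,\lfloor\frac15\log_2\min(J,K)\rfloor\}$. Then $\Lambda(J,K)\ge2^{-17}s^2/J^2$.

**Proof.** Put $R=\lceil2J/s\rceil$, $N=sR$, $h=1/(4^sR)$ and $\nu=2\cdot4^{s-1}$. Since either $s=1$ or $32^s\le\min(J,K)$, we have

$$N\ge2J,\qquad 16^{s-1}\le R\le3J/s,\qquad \nu(\nu-1)\le K. \tag{20}$$

For $0\le k<s$, define

$$A_k=\{4^ki:\ i=R,\dots,2R-1\},\qquad n_k=4^{s-1-k}.$$

Elements of different sets $A_k$ differ by more than $2R$. Let $A_*$ be the union of these sets, so that $|A_*|=N$, and let $n_*=1$.

For large $M$, the posterior vector is generated as follows.

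1. Choose a type $k$. It equals $*$ with probability $1/2$ and is otherwise uniform on $\{0,\dots,s-1\}$.
2. Choose a uniformly random sequence of $2n_k$ distinct neurons among the first $M-1$, and group it into $n_k$ consecutive pairs.
3. Give each chosen neuron an independent uniform value $z_m\in A_k$, and put $p_m=hz_m$.
4. Give the remaining probability to neuron $M$.

The last step is possible because every chosen neuron has $p_m<1/(2n_k)$.

Fix any layer. For each $m<M$, split $A_*$ into blocks as in (15), using the function $z\mapsto\psi_m(hz)$. Let $r_{mk}(d)$ be the number of its blocks $\{z,z+d\}$, $d\ge1$, contained in $A_k$. Let $\bar r_k(d)$ be the average of this number over $m<M$.

Let $g$ reveal the type, the chosen neurons, the block of each value, and the sum of the values in each pair. Then $g$ determines $p_M$, and hence all of $\boldsymbol y$.

Condition on the type and the chosen neurons, and consider a pair $(m,m')$. Suppose that $m$ has a block $\{z,z+d\}\subset A_k$ and $m'$ has a block $\{z',z'+d\}\subset A_k$. Then $g$ does not distinguish the outcomes $(z,z'+d)$ and $(z+d,z')$. They have total probability $2/|A_k|^2$ and conditional variance $d^2/4$ in each coordinate. No other ambiguity occurs. Under our conditioning, therefore,

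$$E\operatorname{Var}(p_m|g)=E\operatorname{Var}(p_{m'}|g)=\frac{h^2}{2|A_k|^2}\sum_dd^2\,r_{mk}(d)\,r_{m'k}(d). \tag{21}$$

We bound $L_K$ from below by the average loss when each neuron is assigned to an independent uniform class. By (20), the chosen neurons receive distinct classes with probability at least $1/2$. In that case each pair contains a neuron whose class also differs from that of neuron $M$. The posterior of this class is the posterior of that single neuron. By Lemma 3.1(iii), each of the $n_k$ pairs then contributes at least $n_k$ times the quantity (21).

The average of $r_{mk}(d)r_{m'k}(d)$ over $m\ne m'$ is $\bar r_k(d)^2-O(1/M)$. Here and in the next formula, the implied constant depends only on $J$ and $K$. It follows that

$$L_K(\psi)\ge\frac{\ell_*}2+\frac1{2s}\sum_{k=0}^{s-1}\ell_k-O(1/M),\qquad \ell_k=\frac{n_k^2h^2}{4|A_k|^2}\sum_dd^2\,\bar r_k(d)^2. \tag{22}$$

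For $0\le k<s$, put $\rho_k=\sum_d\bar r_k(d)$, and let $\rho=\sum_k\rho_k$. Let $\rho'$ be the average number of two-point blocks which join different sets $A_k$. By (15), $\rho+\rho'\ge N/4$.

Differences within $A_k$ are multiples of $4^k$. The Cauchy–Schwarz inequality, together with $\sum_{j\ge1}j^{-2}<2$ and $\sum_{d>2R}d^{-2}\le1/(2R)$, gives

$$\sum_dd^2\bar r_k(d)^2\ge\tfrac12\,16^k\rho_k^2,\qquad\sum_dd^2\bar r_*(d)^2\ge2R\rho'^2 .$$

Using $n_k4^kh=1/(4R)$ and (20), we obtain

$$\frac1s\sum_{k=0}^{s-1}\ell_k\ge\frac1s\sum_{k=0}^{s-1}\frac{\rho_k^2}{128R^4}\ge\frac{\rho^2}{128R^2N^2},\qquad \ell_*\ge\frac{\rho'^2}{32R^2N^2}.$$

Since $\rho^2+\rho'^2\ge N^2/32$, inequality (22) yields $L_K(\psi)\ge2^{-13}R^{-2}-O(1/M)$, uniformly in $\psi$. It remains to let $M\to\infty$ and use $R\le3J/s$. ∎

**Proof of Theorem 6.1.** Suppose first that $J\le n^{1/4}$, where $n=K-1$. Since $\ln\cosh t\ge c\gamma(t)$, the first term of (16) is at least $c\gamma(\ln K/J)$. For large $K$ this is at least $c\ln^2n/\sqrt n$, whereas the second term is $O(\ln n/\sqrt n)$. Hence the lower bound in (14) holds in this case whenever $K$ exceeds an absolute constant $K_0$.

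In all other cases, either $K\le K_0$ or $J>(K-1)^{1/4}$. Then $s\ge c\ln K$, and the lower bound follows from Lemma 6.3. ∎

## 7 Limitations of common and predetermined thresholds

The thresholds (6) vary between neurons and are chosen at random. We now show that the dependence on $M$ returns if the thresholds are common to all neurons, or if one set of thresholds must serve every mixture. We denote $I_0=\frac34\ln3-\ln2>0.13$.

**Theorem 7.1**

(i) Let $M=2\cdot3^{s-1}$ with $s\ge1$. There is a two-class problem with $w(m)=1/M$ and $I(\mathcal X,\Omega)=I_0$ such that every monotone $J$-valued layer with $\psi_1=\dots=\psi_M$ satisfies

$$I(\mathcal Y,\Omega)\le\frac{J-1}s\,I_0 .$$

(ii) Let $M\ge2\cdot3^J$. For any nondecreasing $J$-valued functions $\psi_1,\dots,\psi_M$, there is a two-class problem with $w(m)=1/M$, $I(\mathcal X,\Omega)\ge I_0/2$ and $I(\mathcal Y,\Omega)=0$.

**Proof.** Put $\alpha_k=3^{-k}/4$ for $k\ge0$. We call neuron $m$ *blind at scale $k$* if $\psi_m(\alpha_k)=\psi_m(3\alpha_k)$. A monotone $J$-valued neuron is blind at all but at most $J-1$ scales.

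A *group of scale $k$* consists of $3^k$ neurons of each class and has two equally probable inputs. At the first input, the neurons of class $\omega_1$ have $p_m=3\alpha_k$ and those of class $\omega_2$ have $p_m=\alpha_k$. At the second input the roles are exchanged. Thus $q(\omega_1|\boldsymbol x)$ equals $3/4$ or $1/4$, and the input carries information $I_0$ about the class. If all neurons of the group are blind at scale $k$, both inputs give the same output.

(i) Assign half of the neurons to each class. For every $k<s$, partition all neurons into groups of scale $k$. Choose $k$ uniformly, and then choose a group of that scale uniformly. The weights are equal, and $k$ is independent of the class. Given $k$, the output carries no information at a blind scale and at most $I_0$ at any other scale. This proves (i).

(ii) Assign to each neuron a scale $k<J$ at which it is blind. From the neurons of each scale, form as many disjoint groups of that scale as possible, and label them accordingly. Fewer than $\sum_{k<J}2\cdot3^k<M/2$ neurons remain.

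Choose each group with probability equal to its size divided by $M$. Give each remaining neuron the labeling $q(\omega|m)=1/2$ and one input of probability $1/M$ at which $p_m=1$. Then all weights equal $1/M$ and $I(\mathcal X,\Omega)\ge I_0/2$. Given any output, the two classes are equally probable. ∎

Part (i) covers every common compander, including those of [1]. Part (ii) covers every deterministic rule which computes step functions from the weights alone, including Corollary 6.1 of [6]. For these designs, a small worst-case loss requires $J\ge c\ln M$ even when $K=2$.

## 8 Concluding remarks

By Theorem 6.1, to keep the loss of decision information below a small $\eta$ in layers of arbitrary size, it is necessary and sufficient to use on the order of $\ln K/\sqrt\eta$ values per neuron. The discretization can be completed in the unsupervised stage of the hybrid scheme. It need not be repeated when the classes are redefined, although the subsequent classifier must be fitted again.

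Let us remark that we have determined only the order of $\Lambda(J,K)$. The constants in our proofs are far apart and are not intended for numerical design. We have also assumed exact a posteriori probabilities before discretization, and we have not considered the sample size needed to fit the classifier.
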